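# Tight deterministic complexity of the sup-norm stopping test for smooth convex minimization and Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delayed weighted gradient method (DWGM) is designed to reduce the Euclidean norm of the gradient, yet it is stopped by a test on the sup-norm. We determine the worst-case cost of this test. Let $F$ be monotone and $L$-Lipschitz in the Euclidean norm, with a zero within Euclidean distance $R$ of the starting point, and let $\varepsilon\le LR$. For deterministic methods in unrestricted dimension, reaching $\|F(x)\|_\infty\le\varepsilon$ takes $\Theta((LR/\varepsilon)^{2/3})$ evaluations of $F$. It takes $\Theta((LR/\varepsilon)^{2/5})$ evaluations when $F$ is the gradient of a convex function. The Euclidean exponents are $1$ and $1/2$, and methods that stay in the span of the observed residuals cannot improve them in the sup-norm. One scheme gives both upper bounds, without function values, logarithmic factors or dependence on the dimension. Its output is optimal, up to constants, in all $\ell_p$ norms with $2\le p\le\infty$ at once. We also obtain tight sup-norm bounds for strongly convex and strongly monotone problems. The general scheme computes centroids of log-concave measures and is not meant for practical use. For consistent linear systems, an explicit variant of conjugate gradients with residual smoothing attains the two exponents.

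**MSC:** 65K05, 90C25, 90C60, 47H05

**Keywords:** Gradient methods; Stopping criteria; Monotone equations; Residual smoothing; Oracle complexity

## 1. Introduction

We begin with the quadratic function

$$f(x)=\tfrac12x^\top Ax-b^\top x,\tag{1.1}$$

where $A$ is symmetric and positive definite. The DWGM of Oviedo [1] minimizes $\|\nabla f\|_2$ over the explored Krylov subspace [2]. Andreani, Oviedo, Raydan and Secchin [3] extended it to strongly convex functions, again decreasing $\|\nabla f\|_2$ and using no function values. Their experiments, however, stop every method by the customary test

$$\|\nabla f(x)\|_\infty\le\varepsilon.\tag{1.2}$$

They observe that DWGM loses its monotonicity in this norm. The method is thus tuned for one quantity and judged by another, and it is natural to ask what the best method for (1.2) is.

We study this question for equations $F(x)=0$ with $F$ monotone and $L$-Lipschitz in the Euclidean norm. These include smooth convex minimization, smooth convex–concave saddle problems, and fixed points of nonexpansive maps. The *complexity* of a test is the least $N$ such that some deterministic method, on every problem of the class and in every dimension, evaluates $F$ at a point passing the test within $N$ evaluations. The method knows the parameters of the class.

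For the Euclidean test the complexity is known. Lower bounds go back to Nemirovsky [4], and matching methods appear in [5,6] for gradients and in [7,8] for operators. Since $\|\cdot\|_\infty\le\|\cdot\|_2$, these methods also give upper bounds for (1.2). We show that those bounds can be improved by a polynomial factor.

In the table, $R$ bounds the Euclidean distance from $x_0$ to a solution, $\varepsilon\le LR$, and $L=2$ in the third row. In the last two rows $\sigma$ is the modulus of strong monotonicity, $\kappa=L/\sigma\ge5$, and $\|F(x_0)\|_2\le G$. All entries are tight up to absolute constants.

| Problem | Euclidean test | Sup-norm test (this paper) |
|---|---|---|
| Convex gradient | $(LR/\varepsilon)^{1/2}$ | $(LR/\varepsilon)^{2/5}$ |
| Monotone equation | $LR/\varepsilon$ | $(LR/\varepsilon)^{2/3}$ |
| Nonexpansive fixed point | $R/\varepsilon$ | $(R/\varepsilon)^{2/3}$ |
| Strongly convex, $\varepsilon=G/2$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
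| Strongly monotone, $\varepsilon=G/2$ | $\kappa$ | $\kappa^{1/2}$ |

We also treat every $\varepsilon\le G/2$ in the last two cases. There the gain is polynomial at moderate accuracy and becomes a lower-order term as $\varepsilon\to0$ with $\kappa$ fixed.

One fact lies behind the table. With $O(N)$ evaluations one can attain the optimal Euclidean bound and a sup-norm bound that is $\sqrt N$ times smaller, however large the dimension is. This requires use of the coordinate system. Methods that stay in the span of the observed residuals remain in the Euclidean column even for the sup-norm test. They include all five methods compared in [3].

Small gradients in non-Euclidean norms were studied in [9,10]. There smoothness and distance are measured in the norm dual to that of the test. For (1.2) this gives bounds in terms of $\|x_0-x^*\|_1$, which can be as large as $\sqrt n\,R$.

The closest work concerns function values over an $\ell_1$ ball under Euclidean regularity. Bullins, Guzmán, Martínez-Rubio and Molina [11] obtained the rate $1/N$, up to logarithms, for Lipschitz functions. Ouyang [14] obtained $1/N^3$ for quadratics, and [12,13] reach this rate, up to logarithms, for smooth functions. Our Lemma 2.1 is a logarithm-free cutting-plane form of the phenomenon found in [11]. It seems likely that our bound for gradients could be recovered from [12,13], up to logarithms and with function values, by regularization. That route needs an objective function, which monotone equations lack. To our knowledge the sup-norm column is new.

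Section 2 presents the method and its analysis, and ends with the explicit version for linear systems. Section 3 constructs the problems that give the lower bounds. Section 4 contains final comments.

**Notation.** $B_p$ is the unit ball of $\|\cdot\|_p$ in $\mathbb R^n$, and $e_i$ is the $i$th coordinate vector. For an integer $N\ge1$ we put

$$|g|_N=\|g\|_2+\sqrt N\,\|g\|_\infty,\qquad Q=B_2+\sqrt N\,B_1 .$$

Thus $|g|_N=\max_{q\in Q}\langle g,q\rangle$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. A weighted cutting method for the sup-norm

Consider the problem

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\tag{2.1}$$

under the following hypotheses.

**H1** For all $x,y$, we have $\langle F(x)-F(y),x-y\rangle\ge0$ and $\|F(x)-F(y)\|_2\le L\|x-y\|_2$.

**H2** $F=\nabla f$ for a convex function $f$.

In the *operator case* we assume only H1 and set $\omega=1/2$. In the *gradient case* we assume H1–H2 and set $\omega=1$.

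Progress is measured by approximate points of the graph of $F$. In the operator case, a triple $(c,v,\delta)$ is a *certificate* if

$$\langle F(u)-v,\,u-c\rangle\ge-\delta\quad\text{for all }u.\tag{2.2}$$

This is the enlargement of Burachik, Iusem and Svaiter [15]. In the gradient case we require instead that $v$ be a $\delta$-subgradient:

$$f(u)\ge f(c)+\langle v,u-c\rangle-\delta\quad\text{for all }u.\tag{2.3}$$

Adding $f(c)\ge f(u)+\langle F(u),c-u\rangle$ shows that (2.3) implies (2.2).

The method works in stages. Each stage divides $\delta$ by $16$ and moves $v$ only slightly in the norm $|\cdot|_N$. This schedule follows the idea of recursive regularization [16,6]. Within a stage, we combine Nesterov's coupling [17] with the extragradient cut of Solodov and Svaiter [18]. The stage ends with an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [19].

The cuts pass through centroids, as in the method of Levin and Newman [20], but we use a different measure. Let $Z$ be a standard Gaussian vector. Let $Y$ be independent of $Z$, with independent entries of density $\frac12e^{-|t|}$. Denote by $\pi_{c,\gamma}$ the law of $c+\frac\gamma6(Z+Y)$. It has a positive log-concave density.

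---

**Algorithm 1** Weighted cutting method.

**Require:** $x_0$, $L$, $\omega$, $\delta_0>0$, $N=2^J$ with $J\ge0$. Set $c_0=x_0$, $v_0=0$, $\rho_0=N^\omega\sqrt{\delta_0/L}$.

1. **for** $s=0,\dots,J$ **do**
2. $\quad\delta_s=16^{-s}\delta_0,\quad\rho_s=8^{-s}\rho_0,\quad\tau=(2^s/N)^{2\omega-1},\quad\gamma=\sqrt{\delta_s/(24L\tau)}$
3. $\quad B=c_s+2\rho_sQ,\quad x=c_s,\quad\mathcal P=\mathbb R^n,\quad m=0$
4. $\quad$**loop**
5. $\qquad z=$ centroid of $\pi_{c_s,\gamma}$ conditioned on $\mathcal P$, $\quad y=(1-\tau)x+\tau z$
6. $\qquad y^+=$ Euclidean projection of $y-(F(y)-v_s)/(2L)$ onto $B$
7. $\qquad g=F(y^+)-v_s,\quad a=2L(y-y^+)+F(y^+)-F(y)$
8. $\qquad$**if** $(1-\tau)\langle g,x-y^+\rangle>\tau\delta_s/32$ **then** $x\leftarrow y^+$ (descent step)
9. $\qquad$**else** $m\leftarrow m+1$ and store $(y_m^+,g_m)=(y^+,g)$
10. $\qquad\quad$**if** some weights $\lambda$ satisfy (2.4) **then** leave the loop
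11. $\qquad\quad$**else** $\mathcal P\leftarrow\mathcal P\cap\{u:\langle a,u-z\rangle\le0\}$ (cutting step)
12. $\quad$**end loop**
13. $\quad c_{s+1}=\sum_t\lambda_ty_t^+,\quad v_{s+1}=v_s+\sum_t\lambda_tg_t$
14. **end for**; **return** $\hat x=c_{J+1}$

---

The test in row 10 asks for $\lambda_1,\dots,\lambda_m\ge0$ with sum $1$ such that

$$\sum_{t=1}^m\lambda_t\langle g_t,\,y_t^+-u\rangle\le\frac{\delta_s}{16}\quad\text{for all }u\in B.\tag{2.4}$$

This is a convex feasibility problem that needs no new evaluations. For definiteness we take its solution of least Euclidean norm. In the operator case $\tau=1$, so descent steps never occur.

### 2.1. Convergence analysis of Algorithm 1

We use two classical facts.

- **Grünbaum's inequality** [21, Lemma 5.12]. For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
- **Šidák's inequality** [22]. For a centered Gaussian vector $(X_1,\dots,X_m)$ and $\gamma>0$, we have $\Pr(\max_t|X_t|\le\gamma)\ge\prod_t\Pr(|X_t|\le\gamma)$.

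The first lemma bounds the number of cuts independently of $n$. Heavy-tailed priors are a standard way to exploit sparsity [23]. The passage from Gaussian inequalities to Gaussian mixtures by conditioning is used in [24].

**Lemma 2.1.** *Let $a_1,\dots,a_m$ be Euclidean unit vectors and $\mathcal P_0=\mathbb R^n$. Let $z_t$ be the centroid of $\pi=\pi_{c,\gamma}$ conditioned on $\mathcal P_{t-1}$, and let $\mathcal P_t=\mathcal P_{t-1}\cap\{x:\langle a_t,x-z_t\rangle\le0\}$. If $u=c+u_1+u_2$ satisfies $\langle a_t,z_t-u\rangle\ge\gamma$ for all $t\le m$, then*

$$m\le30\,\frac{\|u_1\|_1}{\gamma}+90\,\frac{\|u_2\|_2^2}{\gamma^2}.$$

**Proof.** By Grünbaum's inequality, each cut keeps a fraction of the mass between $1/e$ and $1-1/e$. Hence the centroids exist and $\pi(\mathcal P_m)\le(2/3)^m$.

Put $\beta=\gamma/6$, $\xi=\beta(Z+Y)$, and

$$\mathcal S=\{x:|\langle a_t,x\rangle|\le\gamma\text{ for all }t\le m\}.$$

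The hypothesis gives $u+\mathcal S\subset\mathcal P_m$. We bound $\pi(u+\mathcal S)$ from below.

Shift $Y$ by $u_1/\beta$ and $Z$ by $u_2/\beta$ in the joint density. The triangle inequality for $\|\cdot\|_1$ gives

$$\pi(u+\mathcal S)\ge\exp\Big(-\frac{\|u_1\|_1}{\beta}-\frac{\|u_2\|_2^2}{2\beta^2}\Big)\,\mathbb E\big[\mathbf 1_{\mathcal S}(\xi)\,e^{-\langle Z,u_2\rangle/\beta}\big].$$

By the symmetry $(Z,Y)\mapsto(-Z,-Y)$, the exponential inside the expectation can be replaced by a hyperbolic cosine. The expectation is therefore at least $\Pr(\xi\in\mathcal S)$.

We can write $Y_i=\sqrt{2E_i}\,Z_i'$, with independent standard exponential variables $E_i$ and standard Gaussian variables $Z_i'$. Given $(E_i)$, the vector $\xi$ is Gaussian and $\langle a_t,\xi\rangle$ has variance

$$V_t=\beta^2\sum_i(a_t)_i^2(1+2E_i),\qquad\mathbb E V_t=3\beta^2 .$$

A centered Gaussian variable $X$ of variance $V$ satisfies

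$$\Pr(|X|\le\gamma)\ge1-e^{-\gamma^2/(2V)}\ge e^{-2V/\gamma^2},$$

because $1-e^{-r}\ge r/(1+r)\ge e^{-1/r}$ for $r>0$. The inequalities of Šidák and Jensen now give

$$\Pr(\xi\in\mathcal S)\ge\mathbb E\exp\Big(-\frac2{\gamma^2}\sum_tV_t\Big)\ge e^{-m/6}.$$

Comparing the two bounds on $\pi(\mathcal P_m)$ yields

$$m\Big(\ln\frac32-\frac16\Big)\le6\frac{\|u_1\|_1}{\gamma}+18\frac{\|u_2\|_2^2}{\gamma^2}.$$

The factor in parentheses exceeds $1/5$. □

The next lemma describes one stage.

**Lemma 2.2.** *Suppose that $(\hat c,v_s,\delta_s)$ is a certificate with $\|\hat c-c_s\|_2\le\rho_s$. In the gradient case suppose also that $\hat c=c_s$. Then:*

*(i) stage $s$ is well defined and ends after at most $9000\,N2^{-s/2}$ passes through the loop;*

*(ii) $(c_{s+1},v_{s+1},\delta_s/16)$ is a certificate;*

*(iii) $|v_{s+1}-v_s|_N\le\frac{17}{16}\,\delta_s/\rho_s$.*

**Proof.** We first record two properties of every pass. The vector $a-g=2L(y-y^+)-(F(y)-v_s)$ is normal to $B$ at $y^+$. Hence

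$$\langle a,u-y^+\rangle\le\langle g,u-y^+\rangle\quad\text{for all }u\in B.\tag{2.5}$$

With $d=y-y^+$, H1 gives $\|a-2Ld\|_2\le L\|d\|_2$, and so $\|a-\frac32Ld\|_2\le\frac32L\|d\|_2$. Squaring, we obtain

$$\|a\|_2^2\le3L\,\langle a,y-y^+\rangle.\tag{2.6}$$

Note also that $x\in B$ throughout the stage.

*Descent steps.* These occur only in the gradient case. Put $\tilde f=f-\langle v_s,\cdot\rangle$. By (2.3), $\tilde f(c_s)-\inf\tilde f\le\delta_s$. At a descent step, convexity gives

$$\tilde f(x)-\tilde f(y^+)\ge\langle g,x-y^+\rangle>\tau\delta_s/32 .$$

So there are at most $32/\tau=32N2^{-s}$ descent steps.

*Cutting steps.* Consider a pass in which the test of row 8 fails. Write $y-y^+=\tau(z-y^+)+(1-\tau)(x-y^+)$. From (2.6), and (2.5) with $u=x$, we get

$$\langle a,z-y^+\rangle\ge\frac{\|a\|_2^2}{3L\tau}-\frac{\delta_s}{32}.\tag{2.7}$$

Suppose that (2.4) has no solution after $m$ such passes. By the minimax theorem, there is $u\in B$ with $\langle g_t,y_t^+-u\rangle>\delta_s/16$ for every $t\le m$. Let $a_t,z_t$ be the values of $a,z$ in these passes. By (2.5), $\langle a_t,y_t^+-u\rangle>\delta_s/16$. In particular $a_t\ne0$, so each cut is proper. Adding (2.7) gives

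$$\langle a_t,z_t-u\rangle>\frac{\|a_t\|_2^2}{3L\tau}+\frac{\delta_s}{32}\ge\gamma\,\|a_t\|_2 .$$

Thus Lemma 2.1 applies to the normalized $a_t$, with $\|u_1\|_1\le2\rho_s\sqrt N$ and $\|u_2\|_2\le2\rho_s$. In both cases

$$\rho_s^2/\gamma^2=24\,\tau N^{2\omega}4^{-s}\le24\,N2^{-s}.$$

Therefore $m\le300N2^{-s/2}+8640N2^{-s}$. Adding the descent steps and the last pass proves (i), since $N2^{-s/2}\ge1$.

For (ii), observe that $c_{s+1}\in B$ and $v_{s+1}=\sum_t\lambda_tF(y_t^+)$. Taking $u=c_{s+1}$ in (2.4), and using $\sum_t\lambda_t(y_t^+-c_{s+1})=0$, we find

$$\sum_t\lambda_t\langle F(y_t^+),y_t^+-c_{s+1}\rangle\le\delta_s/16 .$$

Consequently, for every $u\in\mathbb R^n$,

$$\sum_t\lambda_t\langle F(y_t^+),u-y_t^+\rangle\ge\langle v_{s+1},u-c_{s+1}\rangle-\delta_s/16 .$$

By monotonicity, the left side is at most $\langle F(u),u-c_{s+1}\rangle$, which gives (2.2). In the gradient case it is at most $f(u)-\sum_t\lambda_tf(y_t^+)\le f(u)-f(c_{s+1})$, which gives (2.3).

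For (iii), let $q\in Q$. Since $Q$ is convex, symmetric and contains $B_2$, the point $u=\hat c-\rho_sq$ lies in $B$. By (2.2), $\langle g_t,y_t^+-\hat c\rangle\ge-\delta_s$ for every $t$. Hence (2.4) gives

$$-\delta_s+\rho_s\langle v_{s+1}-v_s,q\rangle\le\delta_s/16 .$$

Maximizing over $q$ completes the proof. □

We can now state the main estimate.

**Theorem 2.1.** *Assume either that $(x_0,0,\delta_0)$ is a certificate, or that we are in the operator case and $F$ has a zero $x^*$ with $\|x^*-x_0\|_2\le\rho_0$. Then Algorithm 1 uses at most $62000\,N$ evaluations of $F$, and*

$$\|F(\hat x)\|_2+\sqrt N\,\|F(\hat x)\|_\infty\le\frac{4\sqrt{L\delta_0}}{N^{\omega}} .$$

**Proof.** Lemma 2.2 applies at $s=0$ with $\hat c=x_0$ or $\hat c=x^*$. By item (ii) it applies at each later stage with $\hat c=c_s$. Every pass costs two evaluations, and summing item (i) gives the count. Item (iii) gives

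$$|v_{J+1}|_N\le\frac{17}{16}\,\frac{\delta_0}{\rho_0}\sum_{s\ge0}2^{-s}=\frac{17}{8}\,\frac{\sqrt{L\delta_0}}{N^\omega}.$$

The last certificate is $(\hat x,v_{J+1},\delta)$ with $\delta=\delta_0/(16N^4)$. Put $r=F(\hat x)-v_{J+1}$ and take $u=\hat x-r/(2L)$ in (2.2). By H1,

$$-\delta\le\langle r,u-\hat x\rangle+L\|u-\hat x\|_2^2=-\|r\|_2^2/(4L).$$

Thus $|r|_N\le2\sqrt N\,\|r\|_2\le\sqrt{L\delta_0}\,N^{-3/2}$. The triangle inequality finishes the proof. □

For strongly monotone problems we use the quantities

$$K=\kappa^{1/(2\omega)},\qquad t=\frac{G}{\varepsilon\sqrt K},\qquad\Phi=\begin{cases}K\,t^{2/(2\omega+1)}&\text{if }t\le1,\\ K\,(1+\ln t)&\text{if }t\ge1.\end{cases}\tag{2.8}$$

So $K=\sqrt\kappa$ for gradients and $K=\kappa$ for operators. For $t\le1$, the value of $\Phi$ is $(\kappa G^2/\varepsilon^2)^{1/3}$ and $\sqrt\kappa\,G/\varepsilon$, respectively.

**Theorem 2.2.** *Consider either of the two cases, and let $N$ be a power of two. The following are achieved by deterministic methods that evaluate only $F$.*

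*(i) If $F$ has a zero within Euclidean distance $R$ of $x_0$, then $O(N)$ evaluations give one point $\hat x$ such that*

$$\|F(\hat x)\|_p\le6LR\,N^{-(2\omega+1/2-1/p)}\quad\text{for all }p\in[2,\infty].$$

*(ii) In the gradient case, if $f(x_0)-\inf f\le\Delta$, then $O(N)$ evaluations give one point with $\|\nabla f(\hat x)\|_p\le4\sqrt{L\Delta}\,N^{-(3/2-1/p)}$ for all $p\in[2,\infty]$.*

*(iii) If $\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|_2^2$ for all $x,y$, $\|F(x_0)\|_2\le G$ and $0<\varepsilon\le G/2$, then $O(\Phi)$ evaluations give $\|F(\hat x)\|_\infty\le\varepsilon$.*

**Proof.** For $p\ge2$ we have

$$\|g\|_p\le\|g\|_2^{2/p}\|g\|_\infty^{1-2/p}\le N^{1/p-1/2}|g|_N .$$

Item (ii) is then Theorem 2.1 with $\delta_0=\Delta$.

For (i) in the operator case, take $\delta_0=LR^2/N$, so that $\rho_0=R$. In the gradient case, $N$ steps of Nesterov's method [17] with step size $1/L$ give a point with $f-\min f\le2LR^2/N^2$. Apply (ii) from that point.

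For (iii), we claim that $(x_0,0,G^2/(2\sigma))$ is a certificate. In the gradient case this is the usual bound $f(x_0)-\min f\le G^2/(2\sigma)$. In the operator case,

$$\langle F(u),u-x_0\rangle\ge\sigma\|u-x_0\|_2^2-G\|u-x_0\|_2\ge-G^2/(4\sigma).$$

Theorem 2.1 therefore gives

$$|F(\hat x)|_N\le3G(K/N)^\omega,\qquad\|F(\hat x)\|_\infty\le3\varepsilon t\,(K/N)^{\omega+1/2}.$$

If $t\le1$, take the least power of two $N\ge K(3t)^{2/(2\omega+1)}$. This is $O(\Phi)$ because $\Phi\ge1$.

If $t\ge1$, take $36K\le N<72K$, so that $|F(\hat x)|_N\le G/2$. Restart from $\hat x$ with $G/2$ in place of $G$. After $j\ge1$ runs the sup-norm is at most $2^{-j}G/\sqrt K=2^{-j}t\varepsilon$. Hence $O(1+\ln t)$ runs suffice. □

**Remark 2.1.** If $\mathcal T$ is nonexpansive in the Euclidean norm, then $F=I-\mathcal T$ satisfies H1 with $L=2$. If a fixed point lies within distance $R$, item (i) gives $\|\hat x-\mathcal T\hat x\|_\infty\le12R/N^{3/2}$. Halpern's iteration has a rate of order $R/N$ [7].

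**Remark 2.2.** Lemma 2.1 only needs each cut to remove at least a third of the mass, and to leave some. Approximate centroids obtained by log-concave sampling [21] can therefore replace exact ones. We count evaluations only and make no claim about arithmetic cost.

### 2.2. An explicit method for linear systems

For (1.1) the centroids can be avoided. Averaging the conjugate gradient iterates with weights proportional to $\|g_j\|_2^{-2}$ gives the minimal residual iterates [25], which are those of DWGM [2]. We make two changes. The weights become $\|g_j\|_2^{-1}$, and a coordinate is added to the search space as soon as the accumulated residual becomes large in it. The second device resembles the freezing of coordinates in discrepancy theory [26].

Start with $U_0=\{0\}$. For $j=0,1,\dots$, compute the following, stopping if $g_j=0$:

$$x_j\in\arg\min\{f(x):x\in x_0+U_j\},\qquad g_j=Ax_j-b,\tag{2.9a}$$

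$$s_j=\sum_{l\le j}\frac{g_l}{\|g_l\|_2},\qquad U_{j+1}=U_j+\operatorname{span}\big(\{g_j\}\cup\{e_i:|(s_j)_i|\ge1\}\big).\tag{2.9b}$$

After $k$ steps the output is

$$\bar x_k=\frac1W\sum_{j<k}\frac{x_j}{\|g_j\|_2},\qquad W=\sum_{j<k}\frac1{\|g_j\|_2}.\tag{2.9c}$$

The scheme has no parameters, but it stores a basis of $U_j$.

**Theorem 2.3.** *Let $A$ be symmetric with $0\preceq A\preceq LI$, and let $Ax^*=b$. Put $\Delta=f(x_0)-f(x^*)$ and $R=\|x_0-x^*\|_2$. Unless it stops earlier at a solution, scheme (2.9) computes $\bar x_k$ with at most $2k$ products by $A$, and*

$$\|A\bar x_k-b\|_\infty\le\frac{2\sqrt{2L\Delta}}{k^{3/2}}.$$

*For even $k$ we also have $\|A\bar x_k-b\|_\infty\le12LR\,k^{-5/2}$.*

**Proof.** Since $g_j\perp U_j$, the gradients are mutually orthogonal, and $\|s_j\|_2^2=j+1$. Once $|(s_j)_i|\ge1$, all later gradients vanish in coordinate $i$, so this entry never changes again. Each entry changes by at most $1$ per step, and thus $\|s_j\|_\infty\le2$.

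At most $j+1$ entries of $s_j$ have modulus at least $1$. Hence $\dim U_j\le2j$, which gives the number of products. Moreover,

$$\|A\bar x_k-b\|_\infty=\|s_{k-1}\|_\infty/W\le2/W.$$

Let $\Delta_j=f(x_j)-f(x^*)$. As $x_j-g_j/L\in x_0+U_{j+1}$, we have $\|g_j\|_2^2\le2L(\Delta_j-\Delta_{j+1})$. The inequality between harmonic and quadratic means gives, for $0\le m<k$,

$$W\ge\sum_{j=m}^{k-1}\frac1{\|g_j\|_2}\ge\frac{(k-m)^{3/2}}{\sqrt{2L\Delta_m}}.\tag{2.10}$$

The choice $m=0$ proves the first bound.

For the second we use the orthogonality argument of Nemirovsky and Yudin [27]. We have $2\Delta_j=\langle g_j,x_j-x^*\rangle=\langle g_j,x_0-x^*\rangle$. By Bessel's inequality, the numbers $\alpha_j=\Delta_j^2/\|g_j\|_2^2$ have sum at most $R^2/4$. Also,

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac1{2L\alpha_j}.$$

Summing over $j<m$ and applying the Cauchy–Schwarz inequality gives $\Delta_m\le LR^2/(2m^2)$. Now take $m=k/2$ in (2.10). □

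**Remark 2.3.** Let $Mx=d$ be any consistent linear system, and let $R$ be the distance from $x_0$ to its solution set. Apply (2.9) from the origin with $A=MM^\top$ and $b=d-Mx_0$, for which $\Delta=R^2/2$. Denote the output by $\bar y_k$. Then $x=x_0+M^\top\bar y_k$ satisfies $\|Mx-d\|_\infty\le2\|M\|_2R\,k^{-3/2}$, at the cost of $O(k)$ products by $M$ and $M^\top$.

## 3. Worst-case test problems

We now show that Theorem 2.2 cannot be improved by any deterministic method. Affine problems suffice. They are the classical chains [4,27], with the first coordinate rescaled to obtain the correct dependence on $\kappa$. Throughout, $x_0=0$ and $K$ is as in (2.8).

**Lemma 3.1.** *Let $\kappa=L/\sigma\ge5$ and $N\ge1$. In each of the two cases there are a matrix $T$ of order $N+1$ and a vector $w=(1,w')\in\mathbb R^{N+1}$ with the following properties:*

*(i) $\|T\|_2\le L$ and $\langle Tx,x\rangle\ge\sigma\|x\|_2^2$ for all $x$, and $T$ is symmetric in the gradient case;*

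*(ii) $Te_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}$ and $w^\top Te_j=0$ for $j\le N$;*

*(iii) $\|w'\|_2\le\Lambda:=23\,(N/K)^\omega e^{6N/K}$.*

**Proof.** We take $T=\sigma(I+\eta^{-1}DPD)$, where $D=\operatorname{diag}(\theta,1,\dots,1)$ and $0<\theta\le1$.

*Operator case.* Let $Pe_j=e_j-e_{j+1}$ for $j\le N$, and $Pe_{N+1}=e_{N+1}$. Let $\eta=2/(\kappa-1)\le3/K$ and $\theta=\sqrt\eta$. The matrix $I-P$ is a shift, so $P$ is monotone and $\|P\|_2\le2$. This gives (i).

The equations in (ii) read $w_2=2\sqrt\eta$ and $w_{j+1}=(1+\eta)w_j$ for $2\le j\le N$. Hence $\|w'\|_2\le2\sqrt{\eta N}\,e^{\eta N}\le\Lambda$.

*Gradient case.* Let $P=\sum_{j\le N}(e_j-e_{j+1})(e_j-e_{j+1})^\top$, so that $0\preceq P\preceq4I$. Let $\eta=4/(\kappa-1)$, which gives (i). Put

$$h=\sqrt\eta\le\min\{1,3/K\},\qquad\ell=\min\{N,1/h\}\ge1,\qquad\theta=h\sqrt\ell\le1 .$$

Write $\tilde w=Dw$ and $d_j=\tilde w_{j+1}-\tilde w_j$. The equations in (ii) read

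$$\tilde w_1=\theta,\qquad d_1=\eta/\theta=\theta/\ell,\qquad d_j=d_{j-1}+\eta\,\tilde w_j\quad(2\le j\le N).$$

All these numbers are positive. Since $\eta\le\ell^{-2}$, the quantity $\max\{\tilde w_j,\ell d_j\}$ starts at $\theta$ and grows by a factor of at most $1+2/\ell$ per step. For $2\le j\le N+1$ it follows that

$$w_j\le\theta e^{2N/\ell}\le h\sqrt N\,e^{2+2hN}.$$

Therefore $\|w'\|_2\le hNe^{2+2hN}\le\Lambda$. □

Given a matrix $V$ with orthonormal columns $v_1,\dots,v_{N+1}$, define

$$F_V(x)=\sigma x+V(T-\sigma I)V^\top x-Gv_1.\tag{3.1}$$

This map is $L$-Lipschitz and $\sigma$-strongly monotone. In the gradient case it is the gradient of a quadratic, which we normalize to vanish at $0$. We have $\|F_V(0)\|_2=G$, so its zero has Euclidean norm at most $G/\sigma$. By item (ii) of Lemma 3.1,

$$\langle F_V(x),Vw\rangle=-G\quad\text{whenever }\langle v_{N+1},x\rangle=0.\tag{3.2}$$

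**Theorem 3.1.** *Consider either of the two cases and any deterministic method. In the gradient case the method may also receive function values. Let $N\ge1$, $n\ge2N+1$ and $p\in[2,\infty]$.*

*(i) There is an affine problem on $\mathbb R^n$, with a zero within distance $R$ of $x_0$, on which the first $N$ queries all satisfy*

$$\|F(x_j)\|_p=\Omega\big(LR\,N^{-(2\omega+1/2-1/p)}\big).$$

*In the operator case, $I-(2/L)F$ can be taken nonexpansive.*

*(ii) In the gradient case, there is a quadratic with $f(x_0)-\min f\le\Delta$ on which they all satisfy $\|\nabla f(x_j)\|_p=\Omega\big(\sqrt{L\Delta}\,N^{-(3/2-1/p)}\big)$.*

*(iii) For $\kappa\ge5$ and $0<\varepsilon\le G/2$, the complexity of the sup-norm test on the class of Theorem 2.2(iii) is $\Omega(\Phi)$.*

**Proof.** We choose $V$ while the method runs, as in [4]. Set $v_1=e_1$. After the query $x_j$, choose a unit vector $v_{j+1}$ supported on the first $2N+1$ coordinates and orthogonal to $v_1,\dots,v_j,x_1,\dots,x_j$. There are at most $2N$ conditions, so this is possible.

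For the final $V$ we have $V^\top x_j\in\operatorname{span}\{e_1,\dots,e_j\}$. The answer at $x_j$, including the function value, thus depends only on $v_1,\dots,v_{j+1}$. All answers are therefore those of the single problem (3.1).

Let $p^*$ be the exponent conjugate to $p$. The vector $Vw-e_1$ has Euclidean norm at most $\Lambda$ and at most $3N$ nonzero entries. Hence $\|Vw\|_{p^*}\le1+(3N)^{1/2-1/p}\Lambda$. By (3.2) and Hölder's inequality,

$$\|F_V(x_j)\|_p\ge\frac{G}{1+(3N)^{1/2-1/p}\Lambda},\qquad j\le N.\tag{3.3}$$

For (i) and (ii), choose $\sigma$ so that $K=5N$. Then $\Lambda\le35$, and the right side of (3.3) is at least $GN^{1/p-1/2}/62$. For (i) take $G=\sigma R=LR/(5N)^{2\omega}$. For (ii) take $G=\sqrt{2\sigma\Delta}=\sqrt{2L\Delta}/(5N)$.

In the operator case, $\|I-P\|_2\le1$ means that $\|Px\|_2^2\le2\langle Px,x\rangle$. This inequality passes to $M=VDPDV^\top$, so $\|I-M\|_2\le1$. The linear part of $I-(2/L)F_V$ is $(1-\kappa^{-1})(I-M)-\kappa^{-1}I$, which has norm at most $1$.

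For (iii), suppose that $N$ evaluations always suffice, and put $\nu=N/K$. With $p=\infty$, (3.3) gives $\sqrt{3N}\,\Lambda\ge G/\varepsilon-1\ge G/(2\varepsilon)$. Therefore

$$\nu^{\omega+1/2}e^{6\nu}\ge t/80 .$$

Either $\nu\ge1$ or $\nu^{\omega+1/2}\ge t/(80e^6)$. This proves the claim for $t\le1$, and shows that $\nu=\Omega(1)$ for $t\ge1$. Finally, $\nu^{\omega+1/2}\le e^{3\nu/2}$ gives $\nu\ge\frac2{15}\ln(t/80)$. Together these bounds yield $\nu=\Omega(1+\ln t)$ for $t\ge1$. □

Theorems 2.2 and 3.1 establish the sup-norm column of the table in Section 1.

### 3.1. Methods that stay in the span of the residuals

A *span method* chooses every evaluation point in $x_0+\operatorname{span}\{F(x_0),\dots,F(x_{j-1})\}$, by any rule. On affine problems, a product of the Jacobian with a vector of this span counts as one evaluation. This class contains DWGM and its extension in [3]. It also contains the Barzilai–Borwein, conjugate gradient, Nesterov and Halpern iterations, without preconditioning.

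**Theorem 3.2.** *Let $\kappa\ge5$ and $N\ge1$. In each of the two cases there is a problem (3.1) on $\mathbb R^{N+1}$ on which every span method satisfies*

$$\|F(x_j)\|_\infty\ge G/(1+\Lambda),\qquad j\le N.$$

*Consequently, span methods need $\Omega(K)$ evaluations in the worst case to reach $\|F\|_\infty\le G/2$. On the class of Theorem 2.2(i), with $\varepsilon\le LR$, they need $\Omega((LR/\varepsilon)^{1/(2\omega)})$ evaluations to reach $\|F\|_\infty\le\varepsilon$.*

**Proof.** Choose an orthogonal matrix $V$ with $Vw=\|w\|_2\,e_1$. By induction, $x_j\in\operatorname{span}\{v_1,\dots,v_j\}$. By (3.2), the first entry of $F_V(x_j)$ equals $-G/\|w\|_2$ for every $j\le N$, and $\|w\|_2\le1+\Lambda$.

For the first consequence, note that $\Lambda<1$ when $N/K$ is below an absolute constant. For the second, take $K=5N$ and $G=\sigma R$, which gives $\|F(x_j)\|_\infty\ge LR/(36(5N)^{2\omega})$. □

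## 4. Conclusions and future work

We determined, up to absolute constants, the deterministic complexity of the sup-norm test for Lipschitz monotone equations and for smooth convex minimization in unrestricted dimension. Under a bound on the distance to a solution, the best Euclidean residual bound after $N$ evaluations improves by a factor of order $\sqrt N$ in the sup-norm. Span methods miss this factor. In particular, the subspace optimality of DWGM on quadratics does not make it optimal for the test by which it is stopped.

The results are worst-case statements in exact arithmetic, and we report no numerical experiments. The constant in Theorem 2.1 is large, and Algorithm 1 is expensive between evaluations. Scheme (2.9) has small constants and needs only linear algebra, so it is the natural candidate for testing. A nonlinear method of comparable simplicity with the same rates remains to be found. We have also left open whether limited memory suffices, and whether the lower bounds extend to randomized methods.
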